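\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cI}{{\mathcal I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title[Bootstrap for $U$-statistics in one pass]{Bootstrap for $U$-statistics in one pass: Minimax bounds for the buffer size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bootstrap of Sharipov, Tewes and Wendler evaluates the kernel of a $U$-statistic only within short blocks, but its confidence interval is centred at the complete statistic. We ask how far the saving can be extended to the centre. We consider kernels of degree two and procedures that read the data once, hold at most $s$ observations at a time, and access them only through kernel evaluations. Under the moment and absolute regularity conditions of their consistency theorem, the $U$-statistic can be recovered up to $o_P(n^{-1/2})$, uniformly over the class, if and only if $s/\log^2n\to\infty$. The lower bound already holds for the correlation integral of high-dimensional Gaussian sequences. Within explicit ranges of the parameters we also determine the trade-off between storage and kernel evaluations and, under geometric mixing, the exact minimax constant.
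\end{abstract}

\maketitle

\section{Introduction}
A confidence interval needs a point estimate and an assessment of its error. For weakly dependent observations the second part is often supplied by a block bootstrap, see the book of Lahiri \cite{lahi}. If the series is long and the observations are large objects such as curves or images, one would like to compute both parts while the data pass by, keeping few observations in store. In this paper we study how few are enough for $U$-statistics.

Let $(X_i)_{i\in\Z}$ be a stationary sequence with marginal law $F$ and let $h$ be a symmetric measurable kernel. The $U$-statistic and its Hoeffding decomposition are
\begin{equation*}
U_n=U_n(h)=\frac{2}{n(n-1)}\sum_{1\le a<b\le n}h(X_a,X_b)=\theta+\frac2n\sum_{a=1}^nh_1(X_a)+U_n(h_2),
\end{equation*}
where
\begin{align*}
\theta&=\iint h(x,y)\,dF(x)\,dF(y),\\
h_1(x)&=\int h(x,y)\,dF(y)-\theta,\\
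h_2(x,y)&=h(x,y)-h_1(x)-h_1(y)-\theta.
\end{align*}
For absolutely regular sequences, Yoshihara \cite{yosh} gave conditions under which $\sqrt n(U_n-\theta)$ has a normal limit with variance $\sigma^2=4\sum_{k\in\Z}Eh_1(X_0)h_1(X_k)$. Dehling and Wendler \cite{dehl} justified the bootstrap that plugs resampled blocks into $U_n$.

Sharipov, Tewes and Wendler \cite{stw} proposed a cheaper method. In its nonoverlapping version one computes the $U$-statistics of $m=\lfloor n/l\rfloor$ disjoint blocks of length $l$, draws $m$ of these numbers with replacement, and forms their mean $U_n^\star$. Write $P^\star,E^\star,\Var^\star$ for probability, expectation and variance given the data. Assume the conditions that define the class $\cP$ in Section 2, together with $\sigma^2>0$, $l\to\infty$ and $l=O(n^\epsilon)$ for some $\epsilon<1$. Then Theorem 2.1 of \cite{stw} gives
\begin{equation}\label{boot}
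\sup_{x\in\R}\left|P^\star\big(\sqrt{ml}(U_n^\star-E^\star U_n^\star)\le x\big)-P\big(\sqrt n(U_n-\theta)\le x\big)\right|\to0
\end{equation}
in probability. Tewes, Politis and Nordman \cite{tpn} identified the method as convolved subsampling and extended it to general statistics. Since $l$ may grow arbitrarily slowly, the bootstrap quantiles require very few observations at a time. The centre $U_n$, however, involves every pair.

For independent data this is no obstacle, because one can use the incomplete $U$-statistics of Blom \cite{blom}. The average of $h$ over the pairs at cyclic distance at most $k<n/2$ has the same linear part as $U_n$, and its mean squared distance to $U_n$ is $O(1/(nk))$. To compute it one keeps the first $k$ and the latest $k$ observations, so any unbounded storage suffices. Finite buffers have also been studied in pairwise learning from independent data, by Kar, Sriperumbudur, Jain and Karnick \cite{kar} and by Yang, Lei, Wang, Yang and Ying \cite{yang}. The latter obtain the rate $n^{-1/2}$ with a single stored observation.

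Under dependence, pairs at short lags are biased, as Theiler \cite{thei} observed for the correlation integral. The mean of the block statistics, for instance, typically has a bias of order $1/l$, which is negligible only if $l/\sqrt n\to\infty$. Pairs at long lags are nearly unbiased, but few observations can be kept for long, and these then receive too much weight. Our goal is to find the cost of this conflict.

We now describe the admissible methods. An \emph{$(s,q)$-procedure} reads $X_1,\dots,X_n$ once, in this order, and maintains a buffer of indices, starting from $B_0=\emptyset$.
\begin{itemize}
\item At time $i$ it may evaluate $h(X_a,X_b)$ for distinct $a,b\in B_{i-1}\cup\{i\}$. It then chooses $B_i\subset B_{i-1}\cup\{i\}$ with $|B_i|\le s$.
\item It makes at most $nq$ evaluations in total.
\item Its decisions and its output are measurable functions of independent random numbers and of all kernel values obtained so far.
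\end{itemize}
At most $ns$ different pairs can be evaluated, so we always take $1\le q\le s$. For $q=s$ we speak of a \emph{procedure with buffer $s$}. Only stored observations are counted; numbers and arithmetic are free. The observations are accessible only through the kernel. Our lower bounds therefore do not apply to algorithms that work on the coordinates of the data, such as running sums for the sample variance.

We show that, in the minimax sense and under the conditions of \cite{stw}, the critical buffer size is $\log^2n$. The main step is a lower bound that covers all adaptive choices of pairs. It combines the van Trees argument (see Gill and Levit \cite{gill}) with a deterministic inequality for the sets of pairs that a buffer can reach. The matching procedure applies the multilevel Monte Carlo idea of Heinrich \cite{hein} and Giles \cite{gile} to the lag. A squared logarithm is familiar there as an upper bound in the borderline case; here we prove that no procedure avoids it. We know of no earlier lower bound of this kind for dependent data.

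Section 2 contains the main results. In Section 3 we discuss the correlation integral and compare with sliding windows. The proofs are in Section 4.

\section{Main results}
The observations take values in a separable Hilbert space. The absolute regularity coefficient $\beta(k)$ is the total variation distance between the joint law of $((X_i)_{i\le0},(X_i)_{i\ge k})$ and the product of its two marginals. Fix $\delta>0$, $\rho>(2+\delta)/\delta$ and $M\ge1$. Let $\cP$ be the class of all pairs of a stationary sequence and a kernel such that
\begin{itemize}
\item $\iint|h(x,y)|^{2+\delta}\,dF(x)\,dF(y)\le M$,
\item $E|h(X_0,X_k)|^{2+\delta}\le M$ for all $k\ge1$,
\item $\beta(k)\le Mk^{-\rho}$ for all $k\ge1$.
\end{itemize}
These are the conditions of Theorem 2.1 in \cite{stw}, with the constants fixed. We put
\begin{equation*}
r_n(s,q)=\frac{\log n}{\sqrt{nq}\,\log(2s/q)},\qquad \gamma=\frac1{12(\rho+1)}.
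\end{equation*}
The lower bound uses a single bounded kernel,
\begin{equation}\label{corr}
h(x,y)=\mathbf 1\{\|x-y\|\le1\}.
\end{equation}

\begin{theorem}\label{theo1}
For every $\epsilon>0$ there are $c>0$ and $n_0$, depending only on $\epsilon$ and $\rho$, with the following property. Let $n\ge n_0$, $1\le q\le s\le n$ and $q\le n^\gamma$, and let $\hat U$ be the output of an $(s,q)$-procedure for the kernel \eqref{corr}. Then there are a dimension $d$ and a stationary Gaussian sequence in $\R^d$ with $\beta(k)\le k^{-\rho}$ for all $k\ge1$ such that
\begin{equation*}
P\big(|\hat U-U_n|>c\,r_n(s,q)\big)\ge1-\epsilon.
\end{equation*}
The same statement holds with $\theta$ in place of $U_n$. Both remain true if every evaluation reveals the distance $\|X_a-X_b\|$.
\end{theorem}

As usual for minimax bounds, the unfavourable sequence depends on $n$, and so does its dimension. The next theorem shows that the bound is attained.

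\begin{theorem}\label{theo2}
Let $7\le q\le s\le n$ and $s\ge4\lceil\log_2n\rceil$. There is an $(s,q)$-procedure, not depending on $\delta,\rho,M$, such that $E^\star\hat U=U_n$ and
\begin{equation*}
\sup_{\cP}E(\hat U-U_n)^2\le C\,r_n(s,q)^2,
\end{equation*}
where $C$ depends only on $\delta,\rho,M$.
\end{theorem}

So in the common range of the two theorems the minimax mean squared error has the exact order $r_n(s,q)^2$. For $q=s$ this is $\log^2n/(ns)$. We obtain the following consequence for the bootstrap.

\begin{theorem}\label{theo3}
Let $s=s(n)\le n$.
\begin{enumerate}
\item Procedures with buffer $s$ such that $\sqrt n(\hat U-U_n)\to0$ in probability, uniformly over $\cP$, exist if and only if $s/\log^2n\to\infty$.
\item Let $s/\log^2n\to\infty$, $l\to\infty$ and $l\le\min(s/2,\sqrt n)$. Then one procedure with buffer $s$ computes both such a $\hat U$ and the bootstrap law of $U_n^\star$. For every member of $\cP$ with $\sigma^2>0$, \eqref{boot} holds with $\hat U$ in place of $U_n$.
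\item Let $\epsilon,c,n_0$ be as in Theorem \ref{theo1}, $n\ge n_0$ and $s\le n^\gamma$. Suppose that an interval computed with buffer $s$ covers $\theta$ with probability at least $1-\alpha$ for every member of $\cP$. Then for some member its length exceeds $c\log n/\sqrt{ns}$ with probability at least $1-\alpha-\epsilon$.
\end{enumerate}
\end{theorem}

Faster mixing lowers the threshold, and for geometric rates we can identify the constant. Let $X'$ have law $F$ and be independent of the sequence, and put
\begin{equation*}
g(x,y)=h(x,y)-\theta-h_1(x),\qquad v=\sum_{k\in\Z}Eg(X',X_0)g(X',X_k).
\end{equation*}
Thus $v$ is the mean long run variance of a row $(h(X',X_k))_k$. Fix $\kappa>0$ and $M\ge E|\eta|^{2+\delta}$, where $\eta$ is standard normal. Let $\cG$ be the class defined by
\begin{itemize}
\item the two moment conditions of $\cP$,
\item $\beta(k)\le Me^{-\kappa k}$ for all $k\ge1$,
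\item the normalisation $v\le1$.
\end{itemize}

\begin{theorem}\label{theo4}
Assume that $s/\log\log n\to\infty$ and $\log s=o(\log\log n)$. Then, with the infimum taken over all procedures with buffer $s$,
\begin{equation*}
\inf\sup_{\cG}E(\hat U-U_n)^2=(1+o(1))\frac{(\log\log n)^2}{ns}.
\end{equation*}
\end{theorem}

\section{Example}
For the kernel \eqref{corr}, the parameter $\theta$ is the correlation integral of Grassberger and Procaccia \cite{gras} at radius one. The block statistics of \cite{stw} involve only pairs at lags below $l$ (we disregard the wrapped blocks of the circular version), and so does any sliding window of length $l$. Whatever is done with these pairs, the rate $n^{-1/2}$ requires $l$ to be a power of $n$.

\begin{proposition}\label{prop}
Suppose that $\hat U$ depends on the data only through the distances $\|X_a-X_b\|$ with $0<b-a<l$. Then there is a finite-dimensional stationary Gaussian sequence with $\beta(k)\le k^{-\rho}$ such that, for the kernel \eqref{corr},
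\begin{equation*}
P\big(|\hat U-\theta|>l^{-\rho-1}/10\big)\ge1/3.
\end{equation*}
\end{proposition}

By Lemma \ref{lem2} below, $E(U_n-\theta)^2=O(1/n)$ uniformly over $\cP$ and over $\cG$. Our results therefore give the buffer sizes in Table \ref{tab}.

\begin{table}[ht]
\begin{tabular}{l|l|l}
\hline
data & restriction & order of the buffer\\
\hline\hline
independent & none & $1$\\
$\cG$ & none & $(\log\log n)^2$\\
$\cP$ & none & $\log^2n$\\
$\cP$ & $q\ge7$ fixed & $n^c$, any fixed $c>0$\\
$\cP$ & latest observations only & at least $n^{1/(2\rho+2)}$\\
\hline
\end{tabular}
\medskip
\caption{Buffer needed to estimate $\theta$ with mean squared error $O(1/n)$, uniformly over the class}\label{tab}
\end{table}

The squared logarithm has an informal explanation. In our Gaussian examples the rescaled squared distances behave like
\begin{equation}\label{array}
Y_{ab}=\lambda f(b-a)+\xi_a+\xi_b+\eta_{ab},\qquad 1\le a<b\le n,
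\end{equation}
with independent normal $\xi_a$ and $\eta_{ab}$, and $\theta$ is determined by the value of $\lambda f$ at large lags. An observation that is held for a time $T$ carries its own unknown offset $\xi_a$. It therefore mainly shows how the mean changes between lags comparable to $T$. About $\log n$ such changes have to be added up, and on average each gets a share $1/\log n$ of the buffer.

\section{Proofs of the theorems}
\subsection{Preliminary results}
Constants $C$ may depend on the parameters of the class. We write $\tilde\beta(k)=\beta(k)^{\delta/(2+\delta)}$ for $k\ge1$ and $\tilde\beta(0)=1$. The sum of these numbers is bounded on $\cP$ and on $\cG$. By $\varphi$ and $\Phi$ we denote the standard normal density and distribution function.

\begin{lemma}[Yoshihara \cite{yosh}]\label{lem1}
Let $Q,Q'$ be probability measures at total variation distance at most $\beta$. If $|\phi|^{1+\delta/2}$ has integral at most $C_0$ under both, then
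\[
\Big|\int\phi\,dQ-\int\phi\,dQ'\Big|\le4C_0^{2/(2+\delta)}\beta^{\delta/(2+\delta)}.
\]
\end{lemma}

This is H\"older's inequality for the measure $|Q-Q'|$. We apply it to products of two kernel values, replacing the earliest or the latest observation by an independent copy. The required moments follow from the Cauchy--Schwarz inequality. Part (3) of the next lemma is also due to Yoshihara.

\begin{lemma}\label{lem2}
Let $(\omega_k)_{k\in\Z}$ have finite support in $\{1,2,\dots\}$ and sum zero, and put $Z=\sum_k\omega_kh(X_0,X_k)$.
\begin{enumerate}
\item On $\cP$ we have $EZ^2\le C\sum\omega_k^2$.
\item On $\cG$ we have $EZ^2\le\sum\omega_k^2+C\max\omega_k^2+C\sum(\omega_{k+1}-\omega_k)^2$.
\item For $a<b$ and $a'<b'$, arrange the four indices in increasing order and let $\nu$ be the larger of the first and the last gap. On both classes,
\begin{equation}\label{four}
|Eh_2(X_a,X_b)h_2(X_{a'},X_{b'})|\le C\tilde\beta(\nu),\qquad |Eh_1(X_0)h_1(X_k)|\le C\tilde\beta(k)
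\end{equation}
and $E(U_n-\theta)^2\le C/n$. On $\cG$ we have $EU_n(h_2)^2\le C/n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since the weights sum to zero, $Z=\sum\omega_kg(X_0,X_k)$. Put
\[
c_{jk}=Eg(X_0,X_j)g(X_0,X_k),\qquad c(i)=Eg(X',X_0)g(X',X_i).
\]
Let $1\le j\le k$. As $\int g(x,y)\,dF(y)=0$, replacing the latest observation shows that $|c_{jk}|$ and $|c(k-j)|$ are at most $C\tilde\beta(k-j)$. This gives (1).

Replacing $X_0$ gives $|c_{jk}-c(k-j)|\le C\tilde\beta(j)$. Hence this difference is at most $C\tilde\beta(\max(j,k-j))$, and on $\cG$ its sum over all $j,k$ is bounded. Moreover,
\[
\sum_{j,k}\omega_j\omega_kc(k-j)=v\sum_k\omega_k^2-\frac12\sum_{i\in\Z}c(i)\sum_k(\omega_{k+i}-\omega_k)^2,
\]
and the innermost sum is at most $i^2\sum(\omega_{k+1}-\omega_k)^2$. This proves (2).

For \eqref{four}, replace the observation that is separated from the others by the gap. The expectation then vanishes. There are $O(n^2(\nu+1))$ quadruples with a given $\nu$, so $EU_n(h_2)^2\le Cn^{-2}\sum_{\nu\le n}(\nu+1)\tilde\beta(\nu)$. The remaining claims follow.
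\end{proof}

Both upper bounds use stratified sampling.

\begin{lemma}\label{lem3}
For $a=1,\dots,N$ let $Z_a$ be computed from values $h(X_a,X_{a+k})$ with $1\le k\le t$, possibly using random numbers that are independent for different $a$. Cut $\{1,\dots,N\}$ into consecutive strata $S$ of length $w$, the last possibly shorter. Draw $a(S)$ uniformly from $S$, independently for the different strata, and put $\hat Z=\sum_S|S|Z_{a(S)}$. Then
\[
E^\star\hat Z=\sum_aE^\star Z_a,\qquad E\,\Var^\star\hat Z\le w\sum_aEZ_a^2,
\]
and $\hat Z$ can be computed with a buffer of size at most $t/w+2$.
\end{lemma}

\begin{proof}
Given the data, the summands are independent, with means $\sum_{a\in S}E^\star Z_a$ and second moments $|S|\sum_{a\in S}E^\star Z_a^2$. A selected observation is kept for at most $t$ steps, and a run of at most $t$ consecutive indices meets at most $t/w+2$ strata.
\end{proof}

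The remaining lemmas serve the lower bounds. Throughout, the $\eta_{ab}$ are independent standard normal variables. We first realise the array \eqref{array} by a mixing sequence.

\begin{lemma}\label{lem4}
Fix $L\in\N$ and $\Delta>0$. Let $|\mu|\le\Delta$ and $|\Gamma(k)|\le\Delta$ for $k\ge1$, with $\Gamma(k)=0$ for $k\ge L$. For $d\ge16L^2\Delta^2$ there is a centred stationary Gaussian sequence $(V_i)$ in $\R^d$ with independent coordinate sequences, each of variance one and with autocovariances $\Gamma(k)/\sqrt d$. It has the following properties, where limits are taken for fixed $n$ as $d\to\infty$ and are uniform in $\mu$ and $\Gamma$.
\begin{enumerate}
\item $\beta(k)\le L\Delta$ for $k\ge1$, and $\beta(k)=0$ for $k\ge L$.
\item The array $(\langle V_a,V_b\rangle/\sqrt d)_{1\le a<b\le n}$ converges in total variation to the array $(\Gamma(b-a)+\eta_{ab})$.
\item Let $X_i=(2d+2\mu\sqrt d)^{-1/2}V_i$. Then $(\sqrt d(1-\|X_a-X_b\|^2))_{1\le a<b\le n}$ converges in total variation to $(\mu+\Gamma(b-a)+\xi_a+\xi_b+\eta_{ab})$, with further independent $\xi_a\sim N(0,1/2)$. For the kernel \eqref{corr}, $\theta\to\Phi(\mu/\sqrt2)$.
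\end{enumerate}
\end{lemma}

\begin{proof}
Every finite section of the proposed covariance matrix of one coordinate has eigenvalues at least $1-2L\Delta/\sqrt d\ge1/2$. So the sequence exists. Also, the canonical correlations $\varrho_i$ between finite parts of the past and the future of one coordinate satisfy
\[
\sum_i\varrho_i^2\le\frac4d\sum_kk\Gamma(k)^2\le\frac{2L^2\Delta^2}{d}\le\frac18.
\]
For all $d$ coordinates together, the mutual information is $-\frac d2\sum\log(1-\varrho_i^2)\le2L^2\Delta^2$. Pinsker's inequality bounds the total variation distance by $L\Delta$, and we may let the finite parts increase. Since uncorrelated jointly Gaussian families are independent, (1) follows.

Put $W_{ab}=(\langle V_a,V_b\rangle-d\mathbf 1\{a=b\})/\sqrt d$, and let $W^0$ be this matrix for $\Gamma=0$. As $d\to\infty$, $W^0$ converges in total variation to the symmetric matrix with independent centred normal entries of variance $2$ on the diagonal and $1$ above it (Bubeck, Ding, Eldan and R\'acz \cite{bube}). Let $A$ have entries $\Gamma(|a-b|)$ and zero diagonal, and let $\Sigma={\rm Id}+A/\sqrt d$. Then $W$ has the law of $A+\Sigma^{1/2}W^0\Sigma^{1/2}$. Here $\Sigma\to{\rm Id}$ uniformly, and a nondegenerate Gaussian law is continuous in its parameters with respect to total variation. This gives the limit of $W$, and in particular (2). The first part of (3) follows from
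\[
\sqrt d\,(1-\|X_a-X_b\|^2)=\frac{\mu+W_{ab}-W_{aa}/2-W_{bb}/2}{1+\mu/\sqrt d}.
\]
The case $n=2$, $\Gamma=0$ gives the limit of $\theta$.
\end{proof}

The \emph{design} of a run of a procedure is the set $D$ of evaluated pairs $(a,b)$ with $a<b$. Let $T_a$ be the largest lag $b-a$ with $(a,b)\in D$, or zero if there is none. A discarded observation never returns, so $(a,b)\in D$ implies $a\in B_a\cap\dots\cap B_{b-1}$. Therefore
\begin{equation}\label{design}
|D|\le nq,\qquad\sum_aT_a\le ns,\qquad\#\{a:(a,b)\in D\}\le s\quad\text{for every }b.
\end{equation}
For a function $f$ and $u\in\R^n$ put
\[
Q(D,u)=\sum_{(a,b)\in D}\big(f(b-a)-u_a-u_b\big)^2.
\]
The next lemma is the reason for the lower bound: on every design, a logarithmic function of the lag is nearly of the form $u_a+u_b$.

\begin{lemma}\label{lem5}
Let $s\le K\le L$ and $f(x)=\log^+(\min(x,L)/K)$, and let $D$ satisfy \eqref{design}. Let $u_a$ be the mean of $f(b-a)$ over all $b$ with $(a,b)\in D$, or zero if there is none. Then $u_a\ge0$, both $\sum u_a$ and $\sum u_a^2$ are at most $ns/K$, and with an absolute constant $C$,
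\begin{align}
Q(D,u)&\le Cnq\log^2(2s/q),\label{Q1}\\
Q(D,u)&\le ns\big(\sqrt{1+1/K}+\sqrt{s/K}\big)^2.\label{Q2}
\end{align}
\end{lemma}

\begin{proof}
We have $0\le u_a\le\log^+(T_a/K)$. Both $\log^+x$ and its square are at most $x$, which gives the first claims. A mean minimises the sum of squares, and $f(x)$ is a $1$-Lipschitz function of $\log x$. So for every $y>0$,
\begin{equation}\label{row}
R_a:=\sum_{b:(a,b)\in D}\big(f(b-a)-u_a\big)^2\le\sum_{b:(a,b)\in D}\log^2\frac{y}{b-a}.
\end{equation}
By the triangle inequality, $Q(D,u)^{1/2}\le(\sum_aR_a)^{1/2}+(\sum_{(a,b)\in D}u_b^2)^{1/2}$.

Put $z=2s/q\ge2$. For all $x\ge0$ we have $(\log^+x)^2\le2\log^2z+2x/z$. Take $y=T_a$ in \eqref{row} and apply this inequality with $x=\sqrt{T_a/(b-a)}$. Since $\sum_{k\le T}\sqrt{T/k}\le2T$,
\[
\sum_aR_a\le8|D|\log^2z+\frac{16}{z}\sum_aT_a\le8nq\log^2z+8nq.
\]
The same inequality with $x=T_b/K$ gives
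\[
\sum_{(a,b)\in D}u_b^2\le2|D|\log^2z+\frac{2s}{zK}\sum_bT_b\le2nq\log^2z+nq.
\]
This proves \eqref{Q1}.

Now take $y=T_a/e$. The function $(1+\log x)^2$ has integral one over $(0,1)$. It first decreases to zero and then increases to one, so
\[
R_a\le\sum_{k=1}^{T_a}\big(1+\log(k/T_a)\big)^2\le T_a+1.
\]
As $R_a=0$ for $T_a\le K$, we get $\sum R_a\le ns(1+1/K)$. Finally $\sum_{(a,b)\in D}u_b^2\le s\sum_bu_b^2\le ns^2/K$, which proves \eqref{Q2}.
\end{proof}

By the \emph{Gaussian experiment} we mean the following. The parameter $\lambda$ has the density $\varpi(\lambda)=\sqrt n\cos^2(\pi\sqrt n\lambda/2)$ on $|\lambda|\le n^{-1/2}$, whose Fisher information is $\pi^2n$. The variables $\lambda$, $\xi_a\sim N(0,\tau^2)$ and $\eta_{ab}$ are independent. When a procedure evaluates the pair $(a,b)$, it receives $Y_{ab}$ from \eqref{array}.

The vector $u$ of Lemma \ref{lem5} is known only at the end of a run. The following form of the van Trees inequality allows for this.

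\begin{lemma}\label{lem6}
Consider a procedure with output $\hat U$ in the Gaussian experiment. Let $u=u(D)$ be a function of the design such that always
\[
\pi^2n+Q(D,u)+\tau^{-2}\sum_au_a^2\le\cI,
\]
and write $\partial=\partial_\lambda-\sum_au_a\partial_{\xi_a}$. If $G(\lambda,\xi)$ is continuously differentiable with bounded gradient, then for every $z>0$,
\begin{equation*}
E\,\frac{\partial G}{1+(G-\hat U)^2/z^2}\le\sqrt{\cI}\,\min\big(2z,\|G-\hat U\|_2\big).
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that no pair is evaluated twice. Condition on the random numbers of the procedure, and let $y$ be the list of values it receives. This list determines $D$, $u$ and $\hat U$. Given $(\lambda,\xi)$, the $Y_{ab}$ are independent. So on the set of possible lists, which does not depend on $(\lambda,\xi)$, the density of $(\lambda,\xi,y)$ is $\varpi(\lambda)p$, where
\[
p=\prod_a\tau^{-1}\varphi(\xi_a/\tau)\prod_{(a,b)\in D}\varphi\big(y_{ab}-\lambda f(b-a)-\xi_a-\xi_b\big).
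\]
For fixed $y$, the operator $\partial$ has constant coefficients. Put $S=\varpi'/\varpi+S_0$ with
\[
S_0=\partial\log p=\sum_{(a,b)\in D}\big(f(b-a)-u_a-u_b\big)\eta_{ab}+\tau^{-2}\sum_au_a\xi_a.
\]
There are finitely many designs, so $S_0$ has moments of all orders. Differentiating once more with $y$ fixed gives $\partial S_0=-Q(D,u)-\tau^{-2}\sum u_a^2$.

We integrate by parts in $(\lambda,\xi)$ for fixed $y$. No boundary terms occur, since $\varpi$ and $\varpi'$ vanish at $\pm n^{-1/2}$. We get $E(S_0S)=-E\,\partial S_0$ and
\[
E\Big(\frac{\varpi'}{\varpi}S_0\Big)=\int\varpi'\,\partial p=-\int\varpi''p=-\int\varpi''(\lambda)\,d\lambda=0,
\]
because $p$ integrates to one for every $\lambda$. Hence $ES^2=\pi^2n-E\,\partial S_0\le\cI$. With $\chi(x)=z\arctan(x/z)$ we obtain in the same way
\[
E\big(\chi'(G-\hat U)\,\partial G\big)=-E\big(\chi(G-\hat U)S\big).
\]
This identity and the bound for $ES^2$ persist when we remove the conditioning. The Cauchy--Schwarz inequality and $|\chi(x)|\le\min(2z,|x|)$ complete the proof.
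\end{proof}

\subsection{Proof of Theorem \ref{theo1}}
Write $r_n=r_n(s,q)$ and $L=\lceil n^{4\gamma}\rceil$. In this proof the constants depend only on $\rho$, and all limits as $n\to\infty$ are uniform in $s$, $q$ and the procedure.

We first work in the Gaussian experiment with $\tau^2=1/2$. If $s\le n^{2\gamma}$, take $f$ and $u$ from Lemma \ref{lem5} with $K=s$. If $s>n^{2\gamma}$, take $f\equiv\log n$ and $u=0$; then $Q(D,u)\le nq\log^2n$ and $\log(2s/q)\ge\gamma\log n$. In both cases $0\le f\le H:=f(L)$, $f(k)=H$ for $k\ge L$, and
\[
2\gamma\log n\le H\le\log n,\qquad u_a\ge0,\qquad\sum_au_a\le n.
\]
Moreover, Lemma \ref{lem6} applies with $\cI=Cnq\log^2(2s/q)=C(\log n/r_n)^2$. We use it for
\[
G_1=\binom n2^{-1}\sum_{a<b}\Phi\big(\lambda f(b-a)+\xi_a+\xi_b\big),\qquad G_2=\Phi(\lambda H/\sqrt2).
\]
Since $\varphi\le1/2$ and the mean of $u_a+u_b$ over all pairs is at most $2$,
\[
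\partial G_1\ge H\binom n2^{-1}\sum_{b-a\ge L}\varphi(\lambda H+\xi_a+\xi_b)-1,\qquad
\partial G_2=H\,\frac{\varphi(\lambda H/\sqrt2)}{\sqrt2}.
\]
We have $|\lambda H|\le n^{-1/2}\log n$ and $L=o(n)$. So both factors multiplying $H$ tend to $1/(2\sqrt\pi)>1/4$, the first one in probability by the law of large numbers for $U$-statistics. Thus $\partial G_i\ge\frac H4\mathbf 1_A-1$ for $i=1,2$, where $P(A)\to1$. Lemma \ref{lem6} gives
\[
\frac H8\,P\big(A\cap\{|G_i-\hat U|\le z\}\big)\le1+2z\sqrt{\cI}.
\]
With $z=2cr_n$ this becomes
\begin{equation}\label{small}
P\big(|G_i-\hat U|\le2cr_n\big)\le Cc+o(1),\qquad i=1,2.
\end{equation}
Let $U^Y$ be the mean of $\mathbf 1\{Y_{ab}\ge0\}$ over all pairs. Given $(\lambda,\xi)$, it is a mean of independent indicators with expectation $G_1$, so $E(U^Y-G_1)^2\le n^{-2}$. Since $r_n\ge\frac12(nq)^{-1/2}$, we have $nr_n\to\infty$, and therefore
\begin{equation}\label{small2}
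P\big(|U^Y-\hat U|\le cr_n\big)\le Cc+o(1).
\end{equation}
Choose $c$ and then $n_0$ so that the right sides of \eqref{small} and \eqref{small2} are at most $\epsilon/2$.

It remains to pass to mixing sequences. Apply Lemma \ref{lem4}(3) with
\[
\mu=\lambda H,\qquad\Gamma(k)=\lambda(f(k)-H),\qquad\Delta=n^{-1/2}\log n.
\]
As $L^{\rho+1}\Delta=O(n^{-1/6}\log n)$, we have $\beta(k)\le k^{-\rho}$ for all $k$ after enlarging $n_0$. Choose $d$ so large that, for all $|\lambda|\le n^{-1/2}$, the total variation distance in Lemma \ref{lem4}(3) is at most $\epsilon/2$ and $|\theta-G_2|\le cr_n$.

For this $d$, a procedure that sees distances can be written as a procedure that sees the values $\sqrt d(1-\|X_a-X_b\|^2)$. We let it treat inputs above $\sqrt d$ as distance zero. The kernel \eqref{corr} is the indicator that such a value is nonnegative. By \eqref{small} and \eqref{small2}, the probabilities $P(|\hat U-\theta|\le cr_n)$ and $P(|\hat U-U_n|\le cr_n)$ have averages at most $\epsilon$ with respect to $\varpi$. So each of them is at most $\epsilon$ for some $\lambda$. \qed

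\subsection{Proof of Theorem \ref{theo2}}
For $a<n$ let $A_a(t)$ be the mean of $h(X_a,X_{a+k})$ over $1\le k\le\min(t,n-a)$, and put $p_a=2(n-a)/(n(n-1))\le2/n$. Let
\[
t_0=\lfloor q/4\rfloor,\qquad R=\lceil2s/q\rceil,\qquad t_j=t_0R^j,
\]
and let $J$ be the first index with $t_J\ge n$. Then $1\le J\le\lceil\log n/\log R\rceil$ and
\[
U_n=\sum_{a<n}p_aA_a(t_0)+\sum_{j=1}^J\sum_{a<n}p_a\big(A_a(t_j)-A_a(t_{j-1})\big).
\]
We compute the first sum exactly. For the others, let $\tilde A_{a,j}$ be the mean of $h(X_a,X_{a+k})$ over $t_{j-1}$ lags $k$ drawn independently and uniformly from $\{1,\dots,\min(t_j,n-a)\}$. Apply Lemma \ref{lem3}, independently for $j=1,\dots,J$, with
\[
Z_{a,j}=p_a\big(\tilde A_{a,j}-A_a(t_{j-1})\big),\qquad w_j=\lceil12Jt_{j-1}/q\rceil.
\]
Put $\hat U=\sum_ap_aA_a(t_0)+\sum_j\hat Z_j$. Then $E^\star\hat U=U_n$.

Since $R\le3s/q$ and $2J\le2\lceil\log_2n\rceil\le s/2$, the size of the buffer is at most
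\[
t_0+\sum_j\Big(\frac{t_j}{w_j}+2\Big)\le\frac q4+\frac{Rq}{12}+2J\le s.
\]
Since $\sum_jt_{j-1}\le2t_{J-1}<2n$ and $q\ge7$, the number of evaluations is at most
\[
nt_0+\sum_j2t_{j-1}\Big(\frac n{w_j}+1\Big)\le\frac{nq}4+\frac{nq}6+4n\le nq.
\]

The weights in $A_a(t_j)-A_a(t_{j-1})$ sum to zero, and the sum of their squares is at most $1/t_{j-1}$. (They vanish if $n-a\le t_{j-1}$.) Also $E\,\Var^\star\tilde A_{a,j}\le C/t_{j-1}$. By Lemma \ref{lem2}(1), $EZ_{a,j}^2\le C/(n^2t_{j-1})$. From $t_0\ge q/8$ we get $w_j\le24Jt_{j-1}/q$, and so
\[
E(\hat U-U_n)^2=\sum_{j=1}^JE\,\Var^\star\hat Z_j\le C\sum_{j=1}^J\frac{w_j}{nt_{j-1}}\le\frac{CJ^2}{nq}.
\]
Finally $2s/q\le n$ implies $J\le2\log n/\log(2s/q)$. \qed

\subsection{Proof of Theorem \ref{theo3}}
Let $s/\log^2n\to\infty$. Theorem \ref{theo2}, with $\lfloor s/2\rfloor$ in place of both $s$ and $q$, gives $\sup_{\cP}nE(\hat U-U_n)^2\to0$. The other half of the buffer suffices to compute the statistics of the blocks of length $l$, and these determine the bootstrap law. If $\sigma^2>0$, then $\sqrt n(\hat U-\theta)$ and $\sqrt n(U_n-\theta)$ have the same continuous limit law. The difference of their distribution functions therefore tends to zero uniformly, and (2) follows from \eqref{boot}.

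If $s/\log^2n$ does not tend to infinity, then $s\le C\log^2n$ along a subsequence. There $\sqrt n\,r_n(s,s)$ is bounded away from zero, and Theorem \ref{theo1} completes the proof of (1).

For (3), apply Theorem \ref{theo1} for $\theta$ with $q=s$, taking for $\hat U$ a point of the interval (zero if it is empty). With probability at least $1-\alpha-\epsilon$, the interval contains both $\theta$ and a point at distance more than $cr_n(s,s)\ge c\log n/\sqrt{ns}$ from $\theta$. \qed

\subsection{Proof of Theorem \ref{theo4}}
Fix $\epsilon\in(0,1/4)$. Constants may now depend on $\epsilon$.

We begin with the lower bound. Take $f$ and $u$ from Lemma \ref{lem5} with $K=s^2$ and $L=\lfloor\log n/(4\kappa)\rfloor$. For large $n$ we have $K\le L$, and $H=f(L)\sim\log\log n$. In the Gaussian experiment with $\tau^2=\epsilon$, inequality \eqref{Q2} allows $\cI=(1+o(1))ns$. Let $\bar Y$ be the mean of all $Y_{ab}$ and put $G=E(\bar Y\mid\lambda,\xi)$. Then $\|\bar Y-G\|_2=O(1/n)$ and
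\[
\partial G\ge H\big(1-O(L/n)\big)-2/s.
\]
Letting $z\to\infty$ in Lemma \ref{lem6}, we find that every procedure with buffer $s$ satisfies
\begin{equation}\label{exact}
E\big((\hat U-\bar Y)^2\mid\lambda\big)\ge(1-o(1))\frac{(\log\log n)^2}{ns}
\end{equation}
for some $|\lambda|\le n^{-1/2}$.

Put $c_\epsilon=(1+3\epsilon)^{-1/2}$. Let $(V_i)$ be as in Lemma \ref{lem4} with $\Gamma(k)=\lambda(f(k)-H)$ and $\Delta=Hn^{-1/2}$, and let the $\xi_i\sim N(0,\epsilon)$ be independent of each other and of $(V_i)$. Define
\[
X_i=\big(c_\epsilon(\lambda H/2+\xi_i),\ c_\epsilon^{1/2}d^{-1/4}V_i\big),\qquad h\big((x,y),(x',y')\big)=x+x'+\langle y,y'\rangle.
\]
For large $n$, and then for large $d$, this pair belongs to $\cG$:
\begin{itemize}
\item For $k<L$ we have $\beta(k)\le L\Delta\le n^{-1/4}\le e^{-\kappa k}$, and $\beta(k)=0$ otherwise.
\item We have $v=c_\epsilon^2\big(1+\epsilon+2\sum_k\Gamma(k)/\sqrt d\big)<1$.
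\item The moment conditions involve finitely many laws. Each $\langle V_a,V_b\rangle/\sqrt d$ is a normalised sum of independent products of Gaussian variables. So the moments converge to those of normal laws with variance $(1+2\epsilon)/(1+3\epsilon)$ and mean at most $\Delta$ in modulus. These limits are smaller than $M$.
\end{itemize}
By Lemma \ref{lem4}(2), the array of kernel values converges in total variation to $(c_\epsilon Y_{ab})$. Given a procedure, rescale its inputs and output by $c_\epsilon$ and choose $\lambda$ as in \eqref{exact}. Truncate the squared loss, let $d\to\infty$, and then remove the truncation. This shows that the maximal risk over $\cG$ is at least $c_\epsilon^2$ times the right side of \eqref{exact}.

For the upper bound we use smooth weights. The function $m_0(x)=-x\log x$ belongs to the Sobolev space $H_0^1(0,1)$ and satisfies $\int(m_0')^2=1$ and $\int m_0(x)x^{-1}dx=1$. The functional $\int m(x)x^{-1}dx=-\int m'(x)\log x\,dx$ is continuous on this space. By approximation there is a smooth $\psi$ with compact support in $(0,1)$ such that
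\[
\int\psi=1,\qquad\int\big((x\psi(x))'\big)^2dx\le1+\epsilon.
\]
Put $\psi_t(x)=\psi(x/t)/t$, $\omega_t(k)=\int_{k-1}^k\psi_t$ and now
\[
A_a(t)=\sum_k\omega_t(k)h(X_a,X_{a+k}).
\]
There is $\zeta>0$ such that, for large $t$, the weights vanish outside $[\zeta t,t]$. They sum to one and are $O(1/t)$, and their increments are $O(1/t^2)$.

Let $t_j=\epsilon se^{j\epsilon}$, and let $J$ be the first index with $t_J\ge(\log n)^{1+\epsilon}$. Then $\epsilon J\sim(1+\epsilon)\log\log n$ and $J=o(s)$. Since $\|\partial_t\psi_t\|_{L^2}\le\sqrt{1+\epsilon}\,t^{-3/2}$,
\[
\sum_k\big(\omega_{t_j}(k)-\omega_{t_{j-1}}(k)\big)^2\le\|\psi_{t_j}-\psi_{t_{j-1}}\|_{L^2}^2\le\frac{(1+\epsilon)\epsilon^2}{t_{j-1}}.
\]
By Lemma \ref{lem2}(2) and $t_0\to\infty$, the same bound holds for $E(A_a(t_j)-A_a(t_{j-1}))^2$ up to a factor $1+o(1)$, uniformly in $j$ and over $\cG$.

Put $N=n-\lfloor t_J\rfloor$. Compute $N^{-1}\sum_{a\le N}A_a(t_0)$ exactly, and add to it the independent estimates $\hat Z_1,\dots,\hat Z_J$ of Lemma \ref{lem3} for
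\[
Z_{a,j}=\frac{A_a(t_j)-A_a(t_{j-1})}{N},\qquad w_j=\Big\lceil\frac{Jt_j}{(1-2\epsilon)s}\Big\rceil.
\]
Call the result $\hat U$. For large $n$ the buffer has size at most $\epsilon s+(1-2\epsilon)s+2J\le s$. The rounding in $w_j$ is negligible because $Jt_j/s\ge\epsilon J\to\infty$. Hence
\begin{equation}\label{upper}
E\,\Var^\star\hat U\le(1+o(1))\frac{(1+\epsilon)^3e^\epsilon}{1-2\epsilon}\cdot\frac{(\log\log n)^2}{ns}.
\end{equation}

It remains to compare $E^\star\hat U=N^{-1}\sum_{a\le N}A_a(t)$ with $U_n$, where $t=t_J$. By the Hoeffding decomposition,
\[
E^\star\hat U-U_n=\sum_{a=1}^ne_ah_1(X_a)-U_n(h_2)+\frac1N\sum_{a\le N}\sum_k\omega_t(k)h_2(X_a,X_{a+k}).
\]
Here $e_a=2/N-2/n$ except for $O(t)$ indices, at which $e_a=O(1/n)$. By Lemma \ref{lem2}(3), the first two terms have second moments $O(t/n^2)$.

For the third term we use \eqref{four} for pairs $(a,b)$ and $(a',b')$ with lags in $[\zeta t,t]$. If $\nu<\zeta t$, the two smallest indices must be $a,a'$ and the two largest $b,b'$. So there are at most $nt(2\nu+1)^2$ quadruples with such a $\nu$. The second moment is therefore at most
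\[
\frac{C}{n^2t^2}\Big(nt\sum_\nu(2\nu+1)^2\tilde\beta(\nu)+n^2t^2\tilde\beta(\lceil\zeta t\rceil)\Big)=O\Big(\frac1{nt}\Big),
\]
where we used $t\ge(\log n)^{1+\epsilon}$. As $t/s\to\infty$, we obtain $E(E^\star\hat U-U_n)^2=o(1/(ns))$ uniformly over $\cG$. Thus \eqref{upper} also bounds $E(\hat U-U_n)^2$. Letting $\epsilon\to0$ in both bounds completes the proof. \qed

\subsection{Proof of Proposition \ref{prop}}
Apply Lemma \ref{lem4}(3) with $L=l$, $\Delta=l^{-\rho-1}$, $\mu\in\{0,\Delta\}$ and $\Gamma(k)=-\mu$ for $k<l$. Both sequences satisfy $\beta(k)\le k^{-\rho}$. Their rescaled squared distances at lags below $l$ have the same limit law. So for large $d$ the two laws of $\hat U$ are within $1/3$ in total variation.

The two values of $\theta$ differ in the limit by $\Phi(\Delta/\sqrt2)-1/2>\Delta/5$. Hence, for large $d$, the closed intervals of radius $\Delta/10$ around them are disjoint. The two probabilities that $\hat U$ falls into the correct interval then sum to at most $4/3$, and one of them is at most $2/3$. \qed

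\end{document}
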